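# The complexity of learning with respect to sets of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benedek and Itai characterized learnability with respect to one distribution by finite covers, and asked what happens for a set of distributions. We determine the computational complexity of this model when the concepts and the distributions are given by circuits. The main result is that learning from few examples is PSPACE-complete. There is a samplable set of distributions under which the graphs of polynomials of degree less than $2L$ can be learned from ten examples, and in polynomial time from $8L$ examples. Yet every learning function that uses at most $L/10$ examples is PSPACE-hard, however its hypotheses are represented. Consequently, polynomial-time learners can always match the optimal number of examples if and only if BPP = PSPACE.

Estimating the number of examples is also PSPACE-complete, even when every distribution has a cover of size two. The two extreme cases behave differently. For the set of all distributions an NP oracle is known to suffice. For a single distribution we show that the cover bound, taken at a finer scale, is attained within the polynomial hierarchy.

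## 1. Introduction

In Valiant's model [31] a learner must succeed under every distribution. Benedek and Itai [3] studied the opposite extreme, in which the distribution is known, and proved that a class is learnable exactly when it has finite covers. They ended with the intermediate case, in which the learner knows only a set $\mathcal D$ containing the distribution, and conjectured that a uniform bound on the covers is enough.

Dudley et al. [8] refuted the conjecture, and Kulkarni and Vidyasagar [20] found sets $\mathcal D$ for which it holds. Hopkins et al. [16] placed learnability strictly between two kinds of density estimation. Lechner and Ben-David [21] showed that no single dimension serves for all accuracies. Dughmi and Pour [9] study learners that compete with those knowing the distribution.

For all distributions, the theory tells us both how many examples are needed and what to compute from them. Any consistent concept is a nearly optimal hypothesis [6], and if the class is given by a circuit then an NP oracle finds one. The Vapnik-Chervonenkis dimension itself can be computed in the polynomial hierarchy [24]. For a fixed distribution, consistent concepts may be useless, and the learning function of [3] searches a cover that may be exponentially large. The cost of this search was left aside in [3]. We ask what must be computed in order to exploit knowledge about the distribution.

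Our main result (Theorem 5.1, with Lemmas 3.1 and 3.2) concerns the graphs of polynomials of degree less than $2L$ over a finite field. We construct an efficiently samplable set $\mathcal D$ with the following properties.

(1) Ten examples suffice to predict with error $1/10$. In fact, the same two sets form a cover for every distribution in $\mathcal D$.

(2) From $8L$ examples one can predict with error $1/4$ in polynomial time.

(3) Every function that predicts with error $1/4$ from at most $L/10$ examples is PSPACE-hard under randomized Turing reductions.

If the learner is told the index of the distribution, a constant number of examples suffices in polynomial time. Thus not knowing the distribution costs almost nothing in examples here, but makes the computation PSPACE-hard. Polynomial space is also sufficient, for every class and set given by circuits.

Gaps between the number of examples needed with and without a time bound were first obtained from cryptographic assumptions [7, 25]. There are known obstacles to basing representation-independent hardness of learning on worst-case assumptions [2]. The closest earlier result is that of Blanc et al. [4]. They show that in Valiant's model gaps exist exactly when RP $\ne$ NP, and they obtain polynomial gaps if NP requires exponential time. For sets of distributions we obtain a nearly linear gap from BPP $\neq$ PSPACE alone, and this assumption is necessary. To our knowledge, this is the first PSPACE-hardness result for learning efficiently computable concepts from random examples.

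In Section 3 we turn an interactive game into a set of distributions. The coefficients of a polynomial store winning plays, and the distribution displays fragments of them. A play that wins a game of low value must contain lucky coin tosses, and this luck reveals the label. In Section 4 we deduce that estimating the number of examples is PSPACE-complete, which limits the form that an answer to the question of [3] can take. In Section 5 we prove the main result. A learner with few examples cannot tell which plays were stored, and is thereby forced to learn a PSPACE-complete function. Section 6 treats a single distribution, and Section 7 lists what remains open.

Several tools are borrowed. We use the protocol of Shamir and Shen [27, 28] and polynomial secret sharing [26]. Cutting a long interaction at a random round is a familiar way of shortening games [10, 18]. Building a procedure for a self-reducible function level by level is due to Impagliazzo and Wigderson [17] and Trevisan and Vadhan [30]. Fortnow and Klivans [11] applied that method to learning, under the assumption that the hard function lies in the concept class. Here it does not.

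## 2. Learning problems given by circuits

All domains are finite, and sets are identified with their indicator functions. As in [3], two subsets of $X$ are *$\varepsilon$-close* under $D$ if their symmetric difference has probability less than $\varepsilon$. An *$\varepsilon$-cover* of a class $C$ is a collection of sets such that each concept is $\varepsilon$-close to one of them. The least size of an $\varepsilon$-cover is $n_D(C,\varepsilon)$. We write $\log$ for the binary logarithm.

A *problem* $\Pi=(C,\mathcal D)$ is given by two Boolean circuits. The first receives the index of a concept and a point, and decides membership. The second receives the index of a distribution and fair random bits, and outputs a point with that distribution. Every string of the right length is an index. The *size* $s$ of the problem is the total number of gates and inputs.

**Definition** (*Predictor*). A *predictor with $l$ examples* is a function of a labeled $l$-sample, a point $x$ and a random string of fixed length, with values in $\{0,1\}$. Its *error* is the maximum, over $c\in C$ and $D\in\mathcal D$, of the probability that it fails to output $c(x)$. Here the sample points and $x$ are drawn independently from $D$, and the sample is labeled by $c$. The infimum of the error over all such predictors is $e(l)$.

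A learning function with accuracy $\varepsilon$ and failure probability $\delta$ gives a predictor with error at most $\varepsilon+\delta$. Lower bounds for predictors therefore hold for every representation of the hypotheses. Since $|C|\le 2^s$, a consistent concept has error at most $1/4$ after $O(s)$ examples [5]. The question is what can be done with fewer.

## 3. From games to distributions

A *game* has $T$ rounds, where $T$ is a power of two. In round $i$ a prover chooses a string $p_i$, and then a string $r_i$, the *toss*, is drawn uniformly. All these strings have the same length. A circuit, the *referee*, reads the *play* $(p_1,r_1,\dots,p_T,r_T)$ and decides whether it is *winning*. The *size* $n$ of the game is the size of the referee. It can be increased by padding, and we assume $n\ge8$.

For an initial segment $\sigma$ of a play, let $\mathrm{val}(\sigma)$ be the probability of winning from $\sigma$ under the best strategy. Thus val is maximized over the prover's moves and averaged over the tosses. The *value* of the game is that of the empty segment.

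**Definition** (*Glimpse*). Given a play, choose $i\in\{1,\dots,T\}$ uniformly and let $\sigma_i=(p_1,r_1,\dots,r_{i-1},p_i)$. A *1-glimpse* of the play is $(i,\sigma_i,r_i)$. A *0-glimpse* is $(i,\sigma_i,r)$, where $r$ is a fresh uniform toss. Glimpses are encoded by strings of one common length.

Let $\Gamma$ be a game of size $n$, let $L$ be a power of two with $16\le L\le 2^{n-2}$, and put $R=128T^2n$. A *block* consists of one bit and $R$ winning plays. Let $K$ be the field with $2^b$ elements, identified with the $b$-bit strings. We take $b=n^{O(1)}$ large enough that an element can encode a block, and can also encode $R$ glimpses followed by $2n$ more bits.

**The problem $\Pi(\Gamma,L)$**

The domain is $K\times K$. Concepts and distributions are both indexed by the polynomials $g$ over $K$ of degree less than $2L$. The concept $c_g$ is the graph $\{(u,g(u)):u\in K\}$.

Call $g$ *legal* if its coefficients of degrees $L,\dots,2L-1$ all encode blocks. If $g$ is not legal, $D_g$ is uniform. If $g$ is legal, a point $(u,y)$ of $D_g$ is drawn as follows.

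(1) Choose one of the $L$ blocks uniformly, and let $\beta$ be its bit.

(2) Take independent $\beta$-glimpses of its $R$ plays and append $2n$ random bits. This is $u$.

(3) If $\beta=1$, let $y=g(u)$. If $\beta=0$, choose $y$ uniformly in $K$.

The two circuits can be constructed in time polynomial in $n$ and $L$, and their size is $s\le L\,n^{O(1)}$.

**Lemma 3.1.** *For every game $\Gamma$ the following hold.*

(i) *There is a polynomial-time predictor with $l$ examples whose error is at most $2L/(l+1)$ under every distribution.*

(ii) *Under $D_g$, every concept other than $c_g$ is $2^{-n}$-close to $\emptyset$. If $g$ is not legal, so is $c_g$. In particular, $n_{D_g}(C,2^{-n})\le2$.*

**Proof.** (i) If the sample contains $2L$ distinct positive points, interpolate. Otherwise predict 1 only on the positive points already seen. Among any $l+1$ examples, at most $2L$ are mispredicted from the other $l$. The bound follows by symmetry.

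(ii) A point with a uniform ordinate lies on a given graph with probability $1/|K|\le4^{-n}$. This settles the case of illegal $g$ and the case $\beta=0$. If $\beta=1$ and $g'\ne g$, the point lies on $c_{g'}$ only when $u$ is a root of $g-g'$. Each value of $u$ has probability at most $4^{-n}$, so this happens with probability at most $2L\cdot4^{-n}<2^{-n}$. □

The cover in (ii) depends on the distribution. When the game has low value, the dependence can be removed.

**Lemma 3.2.** *If $\Gamma$ has value at most $3/4$, there is a set $\Phi$ such that $\{\emptyset,\Phi\}$ is a $2^{-n}$-cover under every $D_g$. Moreover, $e(10)\le1/10$.*

**Proof.** Give a glimpse $(i,\sigma,r)$ the *score*
$$\mathrm{val}(\sigma r)-\mathrm{val}(\sigma)\in[-1,1].$$
Fix a winning play. The expected score of a 0-glimpse is 0. A move of the prover cannot increase val, so $\mathrm{val}(\sigma_i)\le\mathrm{val}(\sigma_{i-1}r_{i-1})$, where $\sigma_0r_0$ is the empty segment. Hence the expected score of a 1-glimpse is at least
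$$\frac1T\sum_{i=1}^T\bigl(\mathrm{val}(\sigma_ir_i)-\mathrm{val}(\sigma_{i-1}r_{i-1})\bigr)\ \ge\ \frac{1-3/4}{T}=\frac1{4T}.$$

Let $\Phi$ consist of the points whose abscissa encodes $R$ glimpses of average score at least $1/(8T)$. Let $g$ be legal and condition on the block chosen. By Hoeffding's inequality, $\Phi(u,y)\ne\beta$ with probability at most $\exp(-R/(128T^2))=\exp(-n)$. Also $c_g(u,y)\neq\beta$ with probability at most $4^{-n}$. Thus $c_g$ is $2^{-n}$-close to $\Phi$ under $D_g$. Lemma 3.1(ii) covers all the other cases.

Now predict by $\Phi$ if the sample contains a positive example, and by $\emptyset$ otherwise. If the target is $2^{-n}$-close to $\emptyset$, the error is at most $(l+1)2^{-n}$. If it is $2^{-n}$-close to $\Phi$ and has probability $\alpha$, the error is at most
$$2^{-n}+\alpha(1-\alpha)^l\le2^{-n}+\frac1{2l}.$$
For $l=10$ and $n\ge 8$ both bounds are below $1/10$. □

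The best-agreement function of [3] uses the distribution only through the cover. It therefore applies to all the $D_g$ at once, for accuracies down to order $2^{-n}$, and it tolerates random errors in the labels.

We next show that a small sample hides the remaining blocks. Let $\nu$ be any distribution on winning plays. A *$\nu$-block* consists of a fair bit and $R$ plays drawn from $\nu$, all independent. A *$\nu$-polynomial* has independent $\nu$-blocks as its $L$ high coefficients, and independent uniform elements of $K$ as its $L$ low coefficients.

A *detached example* is obtained from a new $\nu$-block. Its abscissa is formed as in step (2), its ordinate is uniform, and its label is the bit of the block.

**Lemma 3.3.** *Let $g$ be a $\nu$-polynomial and $l\le L/10$. Draw a sample $S$ of size $l$ and one further example from $D_g$, all labeled by $c_g$. Replacing the further example by a detached example, independent of $S$, changes their joint distribution by at most $1/8$ in total variation.*

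**Proof.** The abscissas depend only on the blocks and on the random choices of the sampler. Condition on these. The low part of $g$ is a uniform polynomial of degree less than $L$, and there are at most $l+1\le L$ distinct abscissas. Hence the values of $g$ at them are independent and uniform. We may therefore compute all ordinates and labels from a uniformly random function $K\to K$, independent of the blocks, in place of $g$.

In this experiment, modify the last example in three steps. If its block was used in $S$, substitute a new $\nu$-block. If its abscissa occurs in $S$, substitute a fresh uniform ordinate. Finally, replace its label by the bit of its block. The result is a detached example independent of $S$. The probability that anything changed is at most
$$\frac lL+l\,4^{-n}+4^{-n}\le\frac1{10}+2^{-n}<\frac18.\qquad\Box$$

## 4. The number of examples

We begin with the upper bound. It is an application of multiplicative weights [12].

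**Theorem 4.1.** *Given a problem of size $s$ and positive integers $l$ and $1/\eta$, a predictor with $l$ examples and error at most $e(l)+2\eta$ can be evaluated in space polynomial in $s$, $l$ and $1/\eta$. In the same space one can compute $e(l)$ to within $2\eta$.*

**Proof.** Let $\xi$ range over the at most $2^s$ pairs of a concept index and a distribution index. Write $\mathrm{err}_\xi(A)$ for the probability that $A$ errs on the pair $\xi$. Define deterministic predictors $A_1,A_2,\dots$ recursively. Put
$$W_k(\xi)=\prod_{j<k}\bigl(1+\eta\,\mathrm{err}_\xi(A_j)\bigr),$$
and let $A_k$ output the more likely label when $\xi$ has prior probability proportional to $W_k(\xi)$.

The average error of $A_k$ under this prior is at most $e(l)$. Hence the total weight grows by a factor of at most $1+\eta e(l)$ in each step. Since $\ln(1+\eta x)\ge\eta x-\eta^2$ for $x\in[0,1]$, after $I$ steps every $\xi$ satisfies
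$$\eta\sum_{k\le I}\mathrm{err}_\xi(A_k)-I\eta^2\le s+I\eta\,e(l).$$
Let $I$ be the least power of two that is at least $s/\eta^2$. The predictor that uses $A_k$ for a uniform $k\le I$ has error at most $e(l)+2\eta$.

To evaluate $A_k$, enumerate the pairs $\xi$ and the random strings of the sampler, and compute $\mathrm{err}_\xi(A_j)$ for $j<k$ by recursive calls. All numbers are rationals of polynomial length. Each call uses polynomial space of its own, and the recursion has depth $O(I)$. The error of the final predictor is computed in the same way. □

**Theorem 4.2.** *For every fixed $0<\gamma<1$ it is PSPACE-hard, under polynomial-time many-one reductions, to distinguish between*
$$e(10)\le\frac1{10}\qquad\text{and}\qquad e\bigl(\lfloor s^{1-\gamma}\rfloor\bigr)\ge\frac38 .$$
*This holds even for problems in which every distribution has a $1/s$-cover of size two.*

**Proof.** By [27, 28], and since PSPACE is closed under complement, every language in PSPACE reduces in polynomial time to distinguishing games of value at most $1/2$ from games of value 1. Given such a game $\Gamma$, output $\Pi(\Gamma,L)$, where $L$ is the least power of two above $n^k$. Since $s\le Ln^{O(1)}$, a large enough constant $k$ gives $s^{1-\gamma}\le L/10$. For large $n$ we also have $L\le2^{n-2}$ and $2^{-n}\le1/s$, so the covers are those of Lemma 3.1.

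If the value is at most $1/2$, Lemma 3.2 applies.

If the value is 1, let $\nu$ be the distribution of the plays of a strategy that always wins. Under $\nu$, each toss is uniform and independent of the preceding moves. Thus a 0-glimpse and a 1-glimpse of a random play have the same distribution. The label of a detached example is then a fair bit, independent of its point and of $S$, and every predictor errs on it with probability $1/2$. By Lemma 3.3, every predictor with at most $L/10$ examples errs with probability at least $3/8$ on some pair $(c_g,D_g)$. □

**Notes.** (1) Suppose that a parameter is obtained from the two circuits by polynomial-time computations and a fixed number of maxima, minima and averages over strings of polynomial length. Examples are the Vapnik-Chervonenkis dimension, and the largest Rademacher average over $\mathcal D$ for samples of polynomial size. Such a parameter is computable in the counting hierarchy. Unless that hierarchy contains PSPACE, the parameter cannot separate the two cases of Theorem 4.2.

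(2) The reduction uses the referee as a black box. There is an oracle relative to which some language with an interactive proof lies outside the polynomial hierarchy [1]. The transformations to public coins [15] and perfect completeness [13] relativize. Relative to this oracle, the two cases cannot be separated in the polynomial hierarchy.

## 5. The learning function

Theorem 4.2 does not yet make learning hard, since it gives no way to produce the plays on which a learner would fail. We now choose a game for which the learner itself helps to produce them. Recall that it is PSPACE-complete to evaluate formulae $\exists x_1\forall x_2\cdots Qx_m\,\psi$, where $\psi$ is in 3-CNF.

**Theorem 5.1.** *There are games $\Gamma_m$ of value at most $3/4$, constructible in time polynomial in $m$, and a randomized oracle algorithm with the following property. Let $A$ be any predictor for $\Pi(\Gamma_m,L)$ with at most $L/10$ examples and error at most $1/4$. With oracle $A$, the algorithm evaluates every quantified 3-CNF formula in $m$ variables correctly with probability at least $2/3$. Its running time is polynomial in $m$, $L$ and the length of the random string of $A$.*

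We use the arithmetization of [28], in a form that handles all formulae at once, as in [30]. Besides $x_1,\dots,x_m$, take a variable $x_\kappa$ for each triple $\kappa$ of literals. It indicates whether the clause $\kappa$ occurs in $\psi$. There are $a=m+(2m)^3$ variables in all. Writing a literal as $x_j$ or $1-x_j$, put
$$f_0=\prod_\kappa\Bigl(1-x_\kappa\prod_{\ell\in\kappa}(1-\ell)\Bigr).$$

For a polynomial $f$ and a variable $x$, let $f^0$ and $f^1$ result from setting $x$ to 0 and 1. To *linearize* $x$ is to pass to $(1-x)f^0+xf^1$. To *quantify* $x$ is to pass to $f^0f^1$ or to $1-(1-f^0)(1-f^1)$, according as $x$ is universal or existential. For $j=m,\dots,1$, linearize each of the $a$ variables and then quantify $x_j$. This produces polynomials $f_1,\dots,f_t$, where $t=m(a+1)$. We regard each as a polynomial in all $a$ variables.

Linearization neither increases the total degree nor changes the values at Boolean points. Quantification is applied only to multilinear polynomials. Hence every $f_i$ has total degree at most $\Delta=4a$, and at a Boolean point $f_t$ is the truth value of the formula encoded by the $x_\kappa$. We work over the field $F$ with $2^\lambda$ elements, where $4t\Delta\le2^\lambda<8t\Delta$.

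Let $z[i,r]$ be the point $z\in F^a$ with the variable treated in step $i$ replaced by $r$. For an easily computed function $O_i$ we have
$$f_i(z)=O_i\bigl(z,\ f_{i-1}(z[i,0]),\ f_{i-1}(z[i,1])\bigr).\tag{1}$$
A *query of level $i$* is a triple $q=(i,z,k)$ with $1\le i\le t$, $z\in F^a$ and $1\le k\le\lambda$. Its *answer* $\chi(q)$ is the $k$th bit of $f_i(z)$.

**The game $\Gamma_m$**

(1) The prover names a query $(i,z,k)$. Let $\beta$ be the first bit of the following toss.

(2) The prover names $v\in F$ whose $k$th bit is $\beta$. The following toss is ignored.

(3) For $j=i,\dots,1$, the prover names a polynomial $p$ in one variable, of degree at most $\Delta$, with $O_j(z,p(0),p(1))=v$. The toss supplies a uniform $r\in F$, and $(z,v)$ is replaced by $(z[j,r],p(r))$.

The play is winning if all moves have the required form and finally $v=f_0(z)$. Moves are padded to a common length, and idle rounds bring the number of rounds to a fixed power of two.

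**Lemma 5.2.** *The value of $\Gamma_m$ is at most $3/4$.*

**Proof.** With probability $1/2$ we have $\beta\ne\chi(q)$, and then $v\neq f_i(z)$. Suppose that $v\ne f_j(z)$ at the beginning of step $j$. By (1), $p$ differs from the polynomial $r\mapsto f_{j-1}(z[j,r])$. The new pair therefore satisfies $v\ne f_{j-1}(z)$, except with probability $\Delta/|F|$. The value is thus at most $1/2+t\Delta/|F|\le3/4$. □

An *honest play* for $q$ is one in which the prover names $q$, the first bit of the first toss is set to $\chi(q)$, all other bits of the tosses are random, and the prover gives the true value and the true polynomials. An honest play is winning. If $q$ has level $i$, such a play can be generated in polynomial time from procedures for $f_0,\dots,f_{i-1}$, by (1) and interpolation.

Fix $A$ as in Theorem 5.1. Put $\chi^*(q)=2\chi(q)-1$ and $\theta=1/(4R)$. In the rest of the proof, "polynomial" refers to the parameters named in that theorem.

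**Lemma 5.3.** *There are functions $h_\omega$ from queries to $\{-1,0,1\}$, indexed by strings $\omega$ of a fixed polynomial length $\ell_0$, each computable in polynomial time with two calls to $A$, such that the following holds. Let $\mu$ be any distribution on queries. From independent honest plays for queries drawn from $\mu$, one can generate $\omega$ in polynomial time so that, with probability at least $\theta$,*
$$\mathbf E_{q\sim\mu}\bigl[\chi^*(q)h_\omega(q)\bigr]\ge\theta .$$

**Proof.** Let $\nu$ be the distribution of an honest play for $q\sim\mu$. Let $P_\beta$ be the distribution of a $\beta$-glimpse of such a play. The string $\omega$ consists of the following independent parts:

- a sample $S$ for $A$, drawn from $D_g$ and labeled by $c_g$, for a $\nu$-polynomial $g$;
- a uniform position $j\le R$, with independent glimpses from $P_1$ for the positions before $j$ and from $P_0$ for those after $j$;
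- $2n$ random bits and a uniform ordinate;
- a random toss with its first bit omitted;
- a random string for $A$.

Given $q$ and a bit $\beta$, complete the toss by $\beta$, and put the first-round glimpse made of $q$ and this toss in position $j$. This determines a point of $K\times K$. Let $A_\omega(q,\beta)$ be the prediction of $A$ at that point from the sample $S$, and define
$$h_\omega(q)=A_\omega(q,1)-A_\omega(q,0).$$

By Lemma 3.3, $A$ errs on a detached example with probability at most $3/8$. Hence its probability of predicting 1 is larger by at least $1/4$ when all $R$ glimpses come from $P_1$ than when all come from $P_0$. Change the glimpses from $P_0$ to $P_1$ one at a time. At a uniform position, the expected increase is at least $1/(4R)$.

After the first round, every toss of an honest play is uniform and independent of the preceding moves. So $P_0$ and $P_1$ differ only on first-round glimpses, which have probability $1/T$ under both. There, the first bit of the toss is $\chi(q)$ under $P_1$ and a fair bit under $P_0$. Consequently
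$$\frac1{2T}\,\mathbf E_{\omega,q}\bigl[A_\omega(q,\chi(q))-A_\omega(q,1-\chi(q))\bigr]\ge\frac1{4R}.$$
The expression in brackets is $\chi^*(q)h_\omega(q)$, so its mean is at least $2\theta$. Its mean over $q$ alone never exceeds 1. That mean is therefore at least $\theta$ with probability at least $\theta$ over $\omega$. □

**Proof of Theorem 5.1.** We construct randomized procedures for $f_1,\dots,f_t$ in turn. Each procedure calls $A$ but none of the earlier procedures, and all obey the same polynomial time bound. The earlier procedures are used only during the construction. The polynomial $f_0$ is evaluated directly.

Suppose that procedures for $f_0,\dots,f_{i-1}$ are available. Draw $M$ independent uniform queries of level $i$, where $M$ is chosen below. We can compute their answers by (1), and can generate honest plays for them.

We first fit these queries by boosting [12]. Give each of them weight 1, and repeat the following $I=\lfloor2\theta^{-2}\ln M\rfloor+1$ times. Let $\mu$ be proportional to the weights. Use Lemma 5.3 repeatedly until it yields an $h_\omega$ with $\mathbf E_\mu[\chi^*h_\omega]\ge\theta$, a condition that can be checked exactly. Then multiply the weight of each $q$ by $1-\theta\chi^*(q)h_\omega(q)$.

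Let $H$ be the sum of the $I$ functions found. The final total weight is at most $M(1-\theta^2)^I$. A query with $\chi^*(q)H(q)\le0$ receives the factor $1+\theta$ at least as often as the factor $1-\theta$, so its final weight is at least $(1-\theta^2)^{I/2}$. By the choice of $I$ this exceeds the bound on the total weight. Thus the sign of $H$ answers all $M$ queries correctly.

Next we apply Occam's razor [5]. For the fixed oracle $A$ there are at most $2^{I\ell_0}$ possible functions $H$. Put $\eta=1/(4\lambda(\Delta+1))$. The probability that one of them answers all $M$ queries correctly, but errs on more than an $\eta$ fraction of the queries of level $i$, is at most
$$2^{I\ell_0}\exp(-\eta M).$$
Since $I$ grows only logarithmically in $M$, a polynomial $M$ makes this probability exponentially small. Reading off $\lambda$ bits, we obtain a function $\tilde f$ that differs from $f_i$ on at most a $1/(4(\Delta+1))$ fraction of $F^a$.

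Finally we correct the errors as in [22]. To evaluate $f_i(z)$, choose $z'$ uniformly, compute $\tilde f(z+rz')$ for $\Delta+1$ distinct nonzero $r\in F$, and interpolate at $r=0$. Each of these points is uniform, so the result is right with probability at least $3/4$. Repetition and a majority vote make the failure probability exponentially small, for every $z$. This is the procedure for $f_i$. It is described by the $I$ strings $\omega$, and its time bound does not depend on $i$.

Cut off each search for $h_\omega$ after polynomially many attempts. The whole construction then makes polynomially many calls to subroutines, and the failure probability of each can be made small enough for a union bound. One evaluation of $f_t$ decides the given formula. □

Theorems 4.1 and 5.1 together give an exact condition.

**Corollary 5.4.** *The following are equivalent.*

(i) BPP = PSPACE.

(ii) *There is a randomized algorithm that, for every problem, predicts from $l$ examples with error at most $e(l)+\eta$, in time polynomial in $s$, $l$ and $1/\eta$.*

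(iii) *For some $0<\gamma<1$ there is a randomized polynomial-time algorithm that, for every problem with $e(10)\le1/10$, predicts with error at most $1/4$ from at most $10+s^{1-\gamma}$ examples.*

**Proof.** Theorem 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). As in Theorem 4.2, choose $L$ polynomial in $m$ so that $10+s^{1-\gamma}\le L/10$ for the problem $\Pi(\Gamma_m,L)$. By Lemmas 3.2 and 5.2 this problem has $e(10)\le1/10$. Using the algorithm of (iii) as the oracle in Theorem 5.1 puts a PSPACE-complete language in BPP. □

**Note.** Theorem 5.1 treats the predictor as an oracle, so it applies to stronger learners as well. If the algorithm in (iii) may use an oracle in the polynomial hierarchy, then that hierarchy equals PSPACE. This covers minimizing the number of mistakes over the class, with any polynomial-time penalty. If it may use a $\#\mathrm P$ oracle, then $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$. This covers exact Bayesian prediction with any prior whose weights are computable in polynomial time.

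## 6. A single distribution

Now let $\mathcal D=\{D\}$. The learning function of [3] achieves accuracy $\varepsilon$ with constant confidence from $O(\varepsilon^{-1}\log(2n_D(C,\varepsilon/2)))$ examples. We replace its cover by a weight function that can be evaluated in the polynomial hierarchy. The price is that the cover is measured at a finer scale.

**Theorem 6.1.** *Fix an integer $t\ge1$. There is a randomized algorithm, running in time polynomial in $s$, $l$ and $1/\varepsilon$ with an oracle in the polynomial hierarchy, with the following property. Put*
$$J=\lceil s^{1/t}\rceil,\qquad\varepsilon_0=\frac{\varepsilon}{900\,tJ},\qquad N=n_D(C,\varepsilon_0).$$
*From $l\ge(4\log N+30)/\varepsilon$ examples it returns, with probability at least $3/4$, a concept $\varepsilon$-close to the target.*

For concept indices $w,w'$, let $d(w,w')$ be the probability that the two concepts disagree. Draw $O(s/\varepsilon_0)$ unlabeled points with the sampling circuit, and let $\hat d(w,w')$ be the fraction on which they disagree. By the Chernoff bounds, with probability at least $0.99$ all pairs satisfy
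$$d<2\varepsilon_0\ \Rightarrow\ \hat d\le4\varepsilon_0,\qquad\qquad d\le2\hat d+\varepsilon_0.\tag{2}$$
Put $\rho=4\varepsilon_0$, and let $B(w,r)$ be the set of indices at $\hat d$-distance at most $r$ from $w$.

**The reweighting learning function**

*Input:* $l$ labeled examples.

(1) Let $\pi_0$ be the uniform probability on the indices.

(2) For $i<t$ let $\pi_{i+1}(w)=\pi_i(w)/m_i(w)$, where $m_i(w)$ is a power of two between $\pi_i(B(w,\rho))$ and four times that number.

*Output:* An index $w$ drawn with probability proportional to $\pi_t(w)2^{-k(w)}$, where $k(w)$ is the number of examples that $w$ mislabels. The probabilities need only be right within a factor of two.

Step (2) is related to repeated thinning in distributed graph algorithms [14], and the output rule is the usual Gibbs rule [23].

**Lemma 6.2.** *Assume (2). Each $\pi_i$ has total mass at most $N$, and every index $w$ satisfies $\pi_t(B(w,tJ\rho))\ge1/(32N)$.*

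**Proof.** A smallest $\varepsilon_0$-cover divides the indices into at most $N$ cells, each of $\hat d$-diameter at most $\rho$. If $w$ lies in a cell $Z$, then $m_i(w)\ge\pi_i(Z)$. Hence $\pi_{i+1}(Z)\le1$, which proves the first assertion.

Fix $w$ and let $a_i=-\log\pi_i(B(w,iJ\rho))$, so that $a_0\le s$. Consider the balls $B_j=B(w,(iJ+j)\rho)$ for $0\le j\le J$. Their $\pi_i$-masses start at $2^{-a_i}$ and never exceed $N$. So for some $j<J$,
$$\pi_i(B_{j+1})\le2^{(a_i+\log N)/J}\,\pi_i(B_j).$$
For $w'\in B_j$ we have $B(w',\rho)\subseteq B_{j+1}$, and hence $m_i(w')\le4\pi_i(B_{j+1})$. Therefore
$$\pi_{i+1}(B_J)\ge\frac{\pi_i(B_j)}{4\pi_i(B_{j+1})},\qquad\text{so}\qquad a_{i+1}\le\frac{a_i+\log N}{J}+2 .$$
Since $J\ge2$ and $J^t\ge s$, iteration gives $a_t\le1+\log N+4$. □

**Proof of Theorem 6.1.** Assume (2), and let $B$ be the ball of radius $tJ\rho$ about an index of the target. Every member of $B$ has error at most $2tJ\rho+\varepsilon_0\le\varepsilon/100$. By Markov's inequality, with probability at least $0.95$ the $\pi_t$-average of $k(w)$ over $B$ is at most $\varepsilon l/5$. Convexity and Lemma 6.2 then give
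$$\sum_{w\in B}\pi_t(w)2^{-k(w)}\ge\frac{2^{-\varepsilon l/5}}{32N}.$$

The same sum over the indices of error at least $\varepsilon$ has expectation at most $N(1-\varepsilon/2)^l\le N2^{-0.7\varepsilon l}$. With probability at least $0.95$ it is at most twenty times this bound. The ratio of the second sum to the first is then at most
$$640N^22^{-\varepsilon l/2}\le 640\cdot2^{-15}<0.02.$$
The total probability of failure is at most $0.01+0.05+0.05+0.04<1/4$.

It remains to implement the steps. Each $\pi_i(w)$ is a power of two with exponent of absolute value $O(ts)$. After scaling, $\pi_i(B(w,\rho))$ therefore counts the strings in a set that is decidable in polynomial time from $\pi_i$. Stockmeyer's theorem [29] says that such a count can be approximated within any constant factor, deterministically and in polynomial time, with a $\Sigma_2$ oracle relative to $\pi_i$. Rounding to a power of two defines $m_i(w)$. By induction, $\pi_t$ is computable with an oracle in level $2t$ of the hierarchy. The output is drawn by the reduction from approximate sampling to approximate counting [19], which uses two more levels. □

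**Corollary 6.3.** *For each $t$, the guarantee of Theorem 6.1 can be achieved in randomized polynomial time without an oracle if and only if* NP $\subseteq$ BPP.

**Proof.** If NP $\subseteq$ BPP, then the whole polynomial hierarchy is in BPP [33].

For the converse we enumerate labels, as in [4]. By [32] it suffices to find the satisfying assignment of a formula $\psi$ that has exactly one. Let $c_w$ be the parity function with coefficient vector $w$ if $w$ satisfies $\psi$, and let $c_w$ be empty otherwise. Let $D$ be uniform. Then $N\le2$, so for $\varepsilon=1/10$ a constant number of examples suffices. Draw their points and run the learner on every labeling. With probability at least $3/4$, one output is $1/10$-close to the desired parity. Each bit of $w$ is then recovered by comparing this output at random pairs of points that differ in that bit, and the result is checked against $\psi$. □

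## 7. Conclusions

For the set of all distributions, an NP oracle learns from a nearly optimal number of examples. For one distribution, an oracle in the polynomial hierarchy attains the cover bound at a scale smaller by a factor $O(s^{1/t})$, for any fixed $t$. For general sets, both learning from few examples and estimating how many are needed are PSPACE-complete. A similar loss of scale would not help there, since the hard problems have a common cover of size two at an exponentially small scale. Any replacement for the conjecture of [3] that estimates the number of examples, even very roughly, must be as hard to evaluate as a quantified Boolean formula.

Our lower bounds concern learners that use fewer examples than the size of the problem. This restriction is unavoidable unless the polynomial hierarchy equals PSPACE, because $O(s)$ examples always suffice with an NP oracle. The concept class in the lower bounds is a standard one, but the set of distributions is specially constructed.

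**Open problems.** Can the loss of scale in Theorem 6.1 be reduced to a constant factor without leaving the polynomial hierarchy? Theorem 4.1 shows that polynomial space suffices with no such loss. Also, does PSPACE-hardness persist when $\mathcal D$ is replaced by its convex hull? Lemma 3.2 does not extend to mixtures, since the set $\Phi$ cannot tell the graph of one legal polynomial from that of another.
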